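# The Price of Invariance under Arbitrary Concept Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant Risk Minimization (IRM) seeks a representation on which one predictor is optimal in every training environment. Under concept drift, each added environment restricts what that representation can retain. Partial invariance eases the restriction by partitioning the environments. We quantify this trade-off for arbitrary nonlinear drift and every feature distribution of finite variance, measuring cost by the feature variance that the representation loses. For two environments, the worst-case cost is exactly $\sigma^2$, the largest variance of a 1-Lipschitz function of the features. For $m$ environments it is at most $C(m-1)\sigma^2$, with $C$ universal, however many features drift. The cost is exactly $\min(m-1,d)$ for $d$ Gaussian features, and of order $\min(\sqrt{(m-1)d},d)$ for independent signs. The main step is a new waist inequality that holds in general metric probability spaces.

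## 1 Introduction

A model fitted by Empirical Risk Minimization (ERM) may rely on correlations that disappear at deployment. Invariant learning addresses this by keeping only information whose relation to the label is the same in several environments (Peters, Bühlmann, and Meinshausen 2016; Arjovsky et al. 2019). Its usual guarantees assume that the mechanism generating the label never changes.

Choraria et al. (2023) studied what happens when that mechanism drifts. In a linear model, they showed that IRM can discard every feature whose weight varies, and proposed to impose invariance only within a cell of a partition of the environments (P-IRM). They identified a trade-off: using more domains leaves fewer admissible features. Its size determines how much partitioning can gain and how small the cells must be.

For linear drift, the size follows from counting dimensions, since $m$ environments forbid at most $m-1$ directions. For nonlinear drift, this count is unavailable. Invariance imposes constraints at every value of the representation, and two environments can already rule out every nonzero linear map.

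We show that a linear bound nevertheless holds. Let $\Lambda_m(P)$ be the feature variance that exact invariance forces us to lose, under the worst concept drift across $m$ environments with feature distribution $P$. Our main result is

$$
\Lambda_2(P)=\sup_{\varphi\ 1\text{-Lipschitz}}\operatorname{Var}_P(\varphi),
\qquad
\Lambda_m(P)\le C\,(m-1)\,\Lambda_2(P).
$$

Thus the first added domain sets the cost per domain, up to a universal constant. The bound needs no smoothness, sparsity or smallness of the drift, and no independence or log-concavity of the features.

Section 2 reviews earlier work. Section 3 states the results and their consequences for partitioning, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Related Work

Much of the theory of IRM asks how many environments are needed to remove spurious features. In linear models, the standard guarantees require a number proportional to the dimension (Arjovsky et al. 2019; Rosenfeld, Ravikumar, and Risteski 2021). In a smoothed Gaussian model, matching distributions with linear maps needs only logarithmically many (Chen et al. 2022). Wald et al. (2021) relate invariance to calibration on several domains, and Zhao et al. (2022) bound the trade-off between accuracy and independence from an attribute. Goddard and Xiang (2026) allow the label mechanism to change and obtain transferable classifiers under structural conditions. We ask how much information exact invariance can destroy when the drift has no structure.

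Similar constraints arise in privacy and fairness. Belrose et al. (2023) find the least distortion that hides an attribute from linear predictors. Rassouli and Gündüz (2021) express perfect privacy on finite alphabets as a linear program, and Divol and Gaucher (2024) treat attribute-blind parity for two groups by optimal transport. Our Lemma 1 is a duality argument of this kind. The new part is a general bound on the value of the program.

The closest mathematics is localization (Lovász and Simonovits 1993) and the waist inequality of Gromov (2003). These rely on convexity or curvature, and our exact Gaussian constant is a consequence of Gromov's theorem. Klartag (2017b) localizes one constraint using a Lipschitz function. His proposed extension to several constraints was disproved by Ciosmak (2021). Fox et al. (2012) obtain points common to many simplices from expansion, in fixed dimension. To our knowledge, no earlier result derives the optimal $\sqrt k$ radius of Theorem 1 from a variance bound alone.

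The quantity $\sigma^2$ is the spread constant of Alon, Boppana, and Spencer (1998), who also linked it to signed distance functions. Our proof uses the statistical dimension of cones (Amelunxen et al. 2014) and Gaussian calculus for projections onto cones, as in Goldstein, Nourdin, and Peccati (2017). Its change of coordinates is modelled on that of Forster (2002).

## 3 Theory

**Notation.** We write $|\cdot|$ for the Euclidean norm and $B(x,s)$ for a closed ball. The letters $C,c$ denote positive universal constants that may change between occurrences. For a probability measure $P$ with finite second moment on a separable metric space $(\mathcal X,\rho)$, let

$$
\sigma^2=\sigma^2(P)=\sup\{\operatorname{Var}_P(\varphi):\ \varphi:\mathcal X\to\mathbb R\text{ is 1-Lipschitz}\}.
$$

On $\mathbb R^d$ the metric is Euclidean unless stated otherwise.

### 3.1 Invariant Risk Minimization

Each environment $e$ gives a joint distribution of features $X\in\mathbb R^d$ and a label $Y$. A representation $\Phi$ is a possibly randomized function of $X$, computed by the same rule in all environments. It is *invariant* on a set of environments if $\mathbb E_e[Y\mid\Phi]$ is the same function $w(\Phi)$ in all of them.

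This is the IRM constraint for the squared risk $R^e$ with unrestricted heads. It also gives the constraint for linear heads, after appending $w(\Phi)$ to the representation, and the predictor $w\circ\Phi$ has zero IRMv1 gradient penalty.

We measure what a representation discards by its *feature loss*

$$
\ell(\Phi)=\mathbb E\,\big|X-\mathbb E[X\mid\Phi]\big|^2 .
$$

For independent features of unit variance, deleting $j$ of them has loss $j$.

**Example 1.** Let $X\sim N(0,I_d)$ in two environments whose regression functions differ by $|x|^2-d$. The effect of every feature drifts. If $\Phi$ is linear and $\Pi$ projects onto its row space, then

$$
\mathbb E[\,|X|^2-d\mid\Phi\,]=|\Pi X|^2-\operatorname{rank}\Pi .
$$

So the only invariant linear representation is zero, with loss $d$. Yet $\Phi(x)=x/|x|$ is invariant, and its loss is $\operatorname{Var}|X|\le1$.

Our results show that the small loss in this example does not depend on the symmetry of the drift.

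### 3.2 Model

**Assumption 1 (Concept drift).** In each of $m\ge2$ environments, $X$ has the same distribution $P$, with finite second moment. The regression functions $f_e(x)=\mathbb E_e[Y\mid X=x]$ are integrable and have a common mean.

The common mean is necessary for any invariant representation to exist. It can be dropped if each environment is allowed its own intercept. Since representations are unrestricted, nothing changes if the learner sees an injective Borel scrambling of $X$. Define the *price of invariance*

$$
\Lambda_m(P)=\sup_{f_1,\dots,f_m}\ \inf_{\Phi\text{ invariant}}\ \ell(\Phi).
$$

Put $k=m-1$ and $G=(f_2-f_1,\dots,f_m-f_1)$. Then $\mathbb EG=0$, and invariance means $\mathbb E[G(X)\mid\Phi]=0$.

We will construct representations that move $X$ to a nearby point of a finite nonempty set $N\subset\mathcal X$. For a map $\lambda:N\to\mathbb R^k$ and a point $y\in\operatorname{conv}\lambda(N)$, define

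$$
\tau_y(x)=\min\{s\ge0:\ y\in\operatorname{conv}\lambda(N\cap B(x,s))\}.
$$

**Lemma 1.** *Let $G:\mathcal X\to\mathbb R^k$ be integrable with mean zero. There is a randomized representation $T\in N$ with $\mathbb E[G(X)\mid T]=0$ and*

$$
\mathbb E\,\rho(X,T)^2\le\sup_{\lambda:N\to\mathbb R^k}\ \inf_y\ \mathbb E\,\tau_y(X)^2 .
$$

The right side no longer involves the drift. It asks how large a ball around a typical point must be before the convex hull of its image contains one common point.

**Theorem 1 (Waist from variance).** *For every $(\mathcal X,\rho,P)$ as above, every finite nonempty $N\subset\mathcal X$ and every $\lambda:N\to\mathbb R^k$, there is a point $y$ such that*

$$
\mathbb E\,\tau_y(X)\le\mathbb E\,\rho(X,N)+C\sigma\sqrt k .
$$

The order $\sqrt k$ is optimal, as the identity map on a fine net in $k$-dimensional Gaussian space shows. Fixing the coordinates of $y$ one at a time gives only $C\sigma k$, and hence a loss quadratic in $m$. The proof instead fixes a constant fraction of the coordinates at once, at a cost of $C\sigma\sqrt k$.

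**Theorem 2 (Price of invariance).** *For every $P$ on $\mathbb R^d$ with finite second moment and every $m\ge2$,*

$$
\Lambda_2(P)=\sigma^2(P),\qquad \Lambda_m(P)\le C(m-1)\,\sigma^2(P).
$$

*If $P$ has no atoms, both statements hold for deterministic representations.*

The worst cost per added environment, $\sup_m\Lambda_m/(m-1)$, therefore lies between $\sigma^2$ and $C\sigma^2$. The next result gives the whole trade-off curve for several feature distributions.

**Theorem 3.** *Suppose $\mathbb EX=0$ and $\mathbb EXX^\top=I_d$.*

1. *We always have $\Lambda_m\ge\min(m-1,d)$, with equality for Gaussian features.*
2. *If $\operatorname{Var}_P(\varphi)\le C_P\,\mathbb E|\nabla\varphi|^2$ for all smooth $\varphi$, then $\Lambda_m\le C\,C_P(m-1)$.*
3. *If the features are independent and bounded by $b$ in absolute value, then $\Lambda_m\le Cb\sqrt{(m-1)d}$. For independent uniform signs, $\Lambda_m\ge\frac13\min(\sqrt{(m-1)d},\,d)$.*

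Trivially $\Lambda_m\le d$, so parts 2 and 3 give the exact order when $C_P$ is bounded and for uniform signs, respectively. For Gaussian features, the worst nonlinear drift is no more expensive than linear drift.

Discrete features can pay much more. One added environment can cost order $\sqrt d$ independent signs. If $X$ is uniform on the vectors $\pm\sqrt d\,e_i$, it can cost $d/2$, since any function with values $\pm\sqrt{d/2}$ on this set is 1-Lipschitz.

**Remark 1.** For log-concave $P$, the spread constant and the best Poincaré constant $C_P$ agree up to universal factors (Milman 2009). The bound $\Lambda_m\le C(m-1)$ for all isotropic log-concave distributions is therefore equivalent to the dimension-free isoperimetric inequality proposed by Kannan, Lovász, and Simonovits (1995). The estimate $C_P\le C\log(d+1)$ of Klartag (2023) gives $\Lambda_m\le C(m-1)\log(d+1)$ for this class, and any improvement transfers directly.

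### 3.3 Partitioning and Partial Invariance

P-IRM uses a separate representation in each cell and requires invariance only there. Define the loss of a partition as the largest, over its cells, of the infimal loss of an invariant representation.

**Corollary 1.** *Every partition into cells of size at most $s$ has loss at most $C(s-1)\sigma^2$. For standard Gaussian features, the worst-case loss of the best partition of $m$ environments into at most $K$ cells is exactly*

$$
\min(\lceil m/K\rceil-1,\ d).
$$

Any balanced partition attains this worst-case guarantee, so it requires no search and no oracle. Meta-information is still needed to decide which cell a test environment belongs to.

**Remark 2.** A small feature loss can still remove the directions that predict the label. This happens in Lemma 1 of Choraria et al. (2023). There, one environment gives zero weight to all drifting features, so the drifting part of every regression function lies in the span of the differences. We next show that this alignment is atypical when the shared mechanism is drawn independently of the drift.

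### 3.4 Consequences for Prediction

Write $f_e=h+g_e$, where the drifts $g_e\in L^2(P)$ are fixed and have a common mean. Let the shared mechanism $h$ be a jointly measurable, square-integrable random function with

$$
\mathbb E\,h(x)=0,\qquad \mathbb E\,(h(x)-h(t))^2\le\kappa|x-t|^2 .
$$

This includes linear functions with weights drawn from $N(0,\kappa I)$ and Gaussian processes with a squared-exponential kernel. A unit signal spread over $d$ normalized features has $\kappa$ of order $1/d$. Assume the labels have finite variance.

**Corollary 2.** *For a cell of $s\ge2$ environments and any $\varepsilon>0$, there is a representation $\Phi$ that is invariant on the cell for almost every $h$, and whose common optimal head $w_h$ satisfies*

$$
\mathbb E_h\big[R^e(w_h\circ\Phi)-R^e(h)\big]\le\kappa\Lambda_s+\varepsilon\le C\kappa(s-1)\sigma^2+\varepsilon
$$

*in every environment of the cell. For standard Gaussian features, the term $\kappa\Lambda_s$ cannot be improved.*

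When the drifts sum to zero, $h$ is the population ERM solution. For Gaussian features and $\kappa=1/d$, exact invariance then costs at most $(s-1)/d$ in expected risk, however large or irregular the drift.

The results also apply to the stronger requirement of matching distributions, without Assumption 1.

**Corollary 3.** *Let $m$ environments have the same label distribution on a finite set $\mathcal Y$, and arbitrary feature distributions absolutely continuous with respect to $P$. For every $\varepsilon>0$, there is a representation such that $(\Phi,Y)$ has the same law in all environments, and whose loss under $P$ is at most $C|\mathcal Y|(m-1)\sigma^2(P)+\varepsilon$. For standard Gaussian $P$, the bound is $|\mathcal Y|(m-1)+\varepsilon$.*

This limits what invariance can enforce. To force every matched representation to erase $d_s$ Gaussian coordinates, one needs at least $1+d_s/|\mathcal Y|$ such environments, however they are designed.

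## 4 Discussion

The worst-case exchange rate between domains and features is the spread constant of the feature distribution, up to a universal factor. For well-concentrated features, partitioning can recover a large share of the variance only when the number of environments is comparable to the dimension. For discrete features, it can matter much earlier.

These are population-level existence results, and we report no experiments. The general constant is large, and we have not determined whether $C=1$ is possible in Theorem 2. The representations solve a linear program whose size may be exponential in $d$. Learning comparable representations efficiently from samples remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

A representation with values in $N$ is a family of functions $\pi_t(x)\ge0$ with $\sum_t\pi_t=1$. These families form a convex, weak-* compact subset of $L^\infty(P)^N$. The function

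$$
\mathcal L(\pi,\lambda)=\mathbb E\sum_{t\in N}\pi_t(X)\big(\rho(X,t)^2+\langle\lambda(t),G(X)\rangle\big)
$$

is affine and continuous in each argument. Its supremum over $\lambda$ equals $\mathbb E\rho(X,T)^2$ if $\mathbb E[G\mid T]=0$, and is infinite otherwise. By the minimax theorem, the constrained minimum is attained and equals

$$
\sup_\lambda\ \mathbb E\min_{t\in N}\big(\rho(X,t)^2+\langle\lambda(t),G(X)\rangle\big).
$$

Fix $\lambda$ and $y$. By the definition of $\tau_y$, some $t\in N\cap B(x,\tau_y(x))$ satisfies $\langle\lambda(t),G(x)\rangle\le\langle y,G(x)\rangle$. The expectation is therefore at most $\mathbb E\tau_y^2+\langle y,\mathbb EG\rangle=\mathbb E\tau_y^2$. ∎

### A.2 Projections onto Cones

Let $\xi\sim N(0,I_n)$, and write $\|\cdot\|$ for the $L^2$ norm over $\xi$. For a closed convex cone $\mathcal C$, let $u_{\mathcal C}(\xi)$ be the point of $\mathcal C$ nearest to $\xi$. Put

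$$
\psi_{\mathcal C}=|u_{\mathcal C}|,\qquad \delta(\mathcal C)=\|u_{\mathcal C}\|^2 .
$$

The number $\delta(\mathcal C)$ is the statistical dimension. We use the following standard properties of $u=u_{\mathcal C}$. It is 1-Lipschitz and is the gradient of the convex function $|u|^2/2$. It satisfies $|u|\le|\xi|$, $\langle\xi,u\rangle=|u|^2$, and $\langle\xi-u,z\rangle\le0$ for all $z\in\mathcal C$.

Its Jacobian $D$ is thus symmetric, with $0\preceq D\preceq I$ almost everywhere. Gaussian integration by parts gives

$$
\mathbb E|D|_F^2\le\mathbb E\operatorname{tr}D=\mathbb E\langle\xi,u\rangle=\delta(\mathcal C).\tag{1}
$$

We also use the following case of Theorem I of Amelunxen et al. (2014).

**Proposition 1.** *If $\delta(\mathcal C)+j\ge n+5\sqrt n$, then a uniformly random $j$-dimensional subspace contains a nonzero point of $\mathcal C$ with probability at least $1/2$.*

**Lemma 2.** *Let $\mathcal C,\mathcal C'$ be closed convex cones, with associated quantities $u,\psi,\delta$ and $u',\psi',\delta'$.*

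*(a) If $\mathcal C\subset\mathcal C'$, then $\psi\le\psi'$ and $\|u-u'\|^2\le\delta'-\delta$. Every nonzero cone has $\delta\ge1/2$.*

*(b) If $\mathcal C\ne\{0\}$, there is an orthogonal projection $\Pi$ of rank at most $4\delta$ with $\|\Pi u\|\ge\sqrt\delta/2$.*

*(c) There is a universal $\varepsilon_0>0$ such that, if $\mathcal C\ne\{0\}$ and $\mathbb E|\psi-\psi'|\le\varepsilon_0$, then $\|u-u'\|\le\sqrt\delta/8$.*

**Proof.** (a) Since $u\in\mathcal C'$, we have $\langle u',u\rangle\ge\langle\xi,u\rangle=|u|^2$. Hence $|u-u'|^2\le|u'|^2-|u|^2$. A nonzero cone contains a ray, whose statistical dimension is $1/2$.

(b) Expand $u=\sum_{j\ge0}u^{(j)}$ by Hermite degree. Then $u^{(0)}=\mathbb Eu$ and $u^{(1)}=\bar D\xi$, where $\bar D=\mathbb ED$. We have $\sum_j\|u^{(j)}\|^2=\delta$ and, by (1), $\sum_jj\|u^{(j)}\|^2=\mathbb E|D|_F^2\le\delta$. Consequently

$$
2|\mathbb Eu|^2+|\bar D|_F^2\ \ge\ \sum_j(2-j)\|u^{(j)}\|^2\ \ge\ \delta .
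$$

The eigenvalues $\mu_i\ge0$ of $\bar D$ sum to $\delta$. Those below $1/2$ contribute at most $\delta/2$ to $|\bar D|_F^2$, and at most $2\delta$ eigenvalues are $1/2$ or more. Let $\Pi$ project onto the span of $\mathbb Eu$ and the eigenvectors of the latter. Its rank is at most $2\delta+1\le4\delta$, and

$$
\|\Pi u\|^2\ge|\mathbb Eu|^2+\sum_{\mu_i\ge1/2}\mu_i^2\ge\delta/4 .
$$

(c) Suppose $\mathbb E|\psi-\psi'|\le\varepsilon\le1$. The difference is 2-Lipschitz, so Gaussian concentration bounds its $L^8$ norm by $C$. Interpolating between $L^1$ and $L^8$ gives $\|\psi-\psi'\|_{L^4}\le C\varepsilon^{1/7}$.

Concentration and $\delta\ge1/2$ also give $\|\psi\|_{L^4}\le C\sqrt\delta$. It follows that $\|\psi'\|_{L^4}\le C\sqrt\delta$ and $\delta'\le C\delta$. Thus $F=(\psi^2-\psi'^2)/2$ satisfies

$$
\|F\|\le C\varepsilon^{1/7}\sqrt\delta .
$$

Since $\nabla F=u-u'$, equation (1) shows that the Hermite components of $F$ obey

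$$
\sum_jj^2\|F^{(j)}\|^2=\|\nabla F\|^2+\mathbb E|\nabla^2F|_F^2\le4(\delta+\delta')\le C\delta .
$$

By Cauchy–Schwarz,

$$
\|u-u'\|^2=\sum_jj\|F^{(j)}\|^2\le\|F\|\sqrt{C\delta}\le C\varepsilon^{1/7}\delta .
$$

A sufficiently small universal $\varepsilon_0$ proves the claim. ∎

### A.3 Proof of Theorem 1

If $\sigma=0$, then $P$ is a point mass and the claim is immediate. Assume $\sigma>0$. For a 1-Lipschitz function $\tau$, Chebyshev's inequality gives

$$
P(\tau\le r)\ge\alpha\quad\Longrightarrow\quad\mathbb E\tau\le r+\sigma/\sqrt\alpha .\tag{2}
$$

Let $\mathcal C_x(s)\subset\mathbb R^{k+1}$ be the convex cone generated by the vectors $(1,\lambda(t))$ with $t\in N\cap B(x,s)$. It is $\{0\}$ if there are no such $t$. Only finitely many cones occur, all are closed, and

$$
\mathcal C_x(s)\subset\mathcal C_{x'}(s+\rho(x,x')).\tag{3}
$$

Consider any property of cones that is preserved under enlargement. By (3), the first radius at which $\mathcal C_x(s)$ has that property is either identically infinite or a 1-Lipschitz function of $x$. For a linear subspace $V$, this applies to

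$$
\tau_V(x)=\min\{s\ge0:\ \mathcal C_x(s)\cap V\ne\{0\}\}.
$$

**Lemma 3.** *If $\dim V=n\ge2$ and $\tau_V$ is finite, there is a subspace $L\subset V$ with*

$$
\dim L\le(1-c)n,\qquad \mathbb E\tau_L\le\mathbb E\tau_V+C\sigma\sqrt n .
$$

The lemma implies the theorem. Start with $V=\mathbb R^{k+1}$, for which $\tau_V(x)=\rho(x,N)$, and apply it repeatedly. Each subspace obtained has a finite hitting radius and so is nonzero. The process therefore ends at a line spanned by some $(1,y)$, whose hitting radius is $\tau_y$. The increments sum to at most

$$
C\sigma\sqrt{k+1}\sum_{j\ge0}(1-c)^{j/2}\le C\sigma\sqrt k .
$$

**Proof of Lemma 3.** Replace every cone by its intersection with $V$, which preserves (3). Put $r_0=\mathbb E\tau_V+2\sigma$, so that $\mathcal C_X(r_0)\ne\{0\}$ with probability at least $3/4$. Set $\theta=1/20000$, and choose $n_0$ such that $\theta n/8-1\ge5\sqrt n$ for all $n>n_0$.

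**Step 1: Bounded dimension.** Suppose $n\le n_0$. The points of $V$ with first coordinate 1 form an affine space $H$ of dimension $n-1$. Fix a nonconstant affine function $\varphi$ on $H$. In each nonzero cone $\mathcal C_x(r_0)$ choose a point $z(x)\in H$, depending only on the cone. Let $b$ be a median of $\varphi(z(X))$, conditional on the cone being nonzero.

The first radii at which the cones meet $H\cap\{\varphi\le b\}$ and $H\cap\{\varphi\ge b\}$ are each at most $r_0$ with probability at least $3/8$. By (2), both have mean at most $r_0+2\sigma$. Their maximum has mean at most $r_0+4\sigma$.

A convex cone meeting both sets meets $H\cap\{\varphi=b\}$. The span $L$ of this last set has dimension $n-1$, and $\mathbb E\tau_L\le\mathbb E\tau_V+6\sigma$. This suffices if $c\le1/n_0$.

From now on $n>n_0$. Identify $V$ with $\mathbb R^n$, and set

$$
r=r_0+4\sigma\sqrt n/\varepsilon_0 .
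$$

**Step 2: A matrix attached to the cones.** For each $x$, list the distinct nonzero cones $\mathcal C_x(s)$ with $s\le r$ as $\mathcal C_{x,1}\subset\dots\subset\mathcal C_{x,J}$. Given a positive definite matrix $A$, let $u_i$ and $\delta_i$ be the projection and statistical dimension of $A\mathcal C_{x,i}$, and put $\delta_0=0$. Define

$$
M_x(A)=\sum_{i=1}^J\frac{\delta_i-\delta_{i-1}}{\delta_i}\,\mathbb E_\xi[u_iu_i^\top],
\qquad M(A)=\mathbb E\,M_X(A).
$$

An empty sum is zero. These matrices are positive semidefinite, and the trace telescopes:

$$
\operatorname{tr}M_x(A)=\delta(A\mathcal C_x(r))\le n.\tag{4}
$$

The projection of $\xi$ onto $A\mathcal C$ is $A\operatorname{argmin}_{z\in\mathcal C}|\xi-Az|^2$. It is continuous in $A$ and bounded by $|\xi|$. Since $\delta_i\ge1/2$ and only finitely many chains occur, $M$ is continuous.

**Step 3: $M(A)$ always has an eigenvalue greater than $\theta$.** Fix $A$ and write $\psi_{x,s}=\psi_{A\mathcal C_x(s)}$. For each $\xi$ and $a>0$, the function

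$$
\tau_{\xi,a}(x)=\min\big(r,\ \inf\{s\ge0:\psi_{x,s}(\xi)>a\}\big)
$$

is 1-Lipschitz, by (3) and Lemma 2(a). Computing the area between two monotone curves in two ways gives

$$
\int_0^r|\psi_{x,s}(\xi)-\psi_{x',s}(\xi)|\,ds=\int_0^{|\xi|}|\tau_{\xi,a}(x)-\tau_{\xi,a}(x')|\,da .
$$

For independent $X,X'\sim P$, the integrand on the right has mean at most $\sqrt2\sigma$. Therefore

$$
\int_0^r\mathbb E_{X,X',\xi}|\psi_{X,s}-\psi_{X',s}|\,ds\le\sigma\sqrt{2n}.
$$

So at some $s\in[r_0,r]$ the expectation is at most $\sqrt2\,\varepsilon_0/4$. Since $\mathcal C_{X'}(s)$ is nonzero with probability at least $3/4$, we can fix $x'$ with a nonzero cone and

$$
\mathbb E_{X,\xi}|\psi_{X,s}-\psi_{x',s}|\le\varepsilon_0/2 .
$$

Let $u_*$ and $\delta_*$ belong to $A\mathcal C_{x'}(s)$, and let $\Pi$ be the projection that Lemma 2(b) gives for this cone. By Markov's inequality and Lemma 2(c), a set of $x$ of probability at least $1/2$ satisfies

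$$
\|u_{A\mathcal C_x(s)}-u_*\|\le\sqrt{\delta_*}/8 .
$$

Fix such an $x$. Its cone at radius $s$ is nonzero, so it equals some $\mathcal C_{x,i}$, and $\sqrt{\delta_i}\le\frac98\sqrt{\delta_*}$. Consider the indices $j\le i$ with $\delta_j>\frac{80}{81}\delta_i$. For each of them, Lemma 2(a) gives $\|u_j-u_i\|\le\sqrt{\delta_i}/9\le\sqrt{\delta_*}/8$. Hence

$$
\|\Pi u_j\|\ge\|\Pi u_*\|-\|u_j-u_*\|\ge\sqrt{\delta_*}/4 .
$$

If $j_0$ is the first of these indices, their weights in $M_x$ sum to at least $(\delta_i-\delta_{j_0-1})/\delta_i\ge1/81$. Thus $\operatorname{tr}(\Pi M_x)\ge\delta_*/1296$, and averaging over $x$ gives $\operatorname{tr}(\Pi M)\ge\delta_*/2592$. Since $\Pi$ has rank at most $4\delta_*$, the largest eigenvalue of $M$ is at least $1/10368>\theta$.

**Step 4: The case of a large trace.** Suppose $\operatorname{tr}M(A)\ge\theta n/2$ for some $A$. By (4), we have $\delta(A\mathcal C_X(r))\ge\theta n/4$ with probability at least $\theta/4$.

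By Proposition 1, a random subspace of dimension $n-\lceil\theta n/8\rceil$ meets each such cone nontrivially with probability at least $1/2$. Averaging, we can fix one such subspace $L'$ for which $L=A^{-1}L'$ satisfies $P(\tau_L\le r)\ge\theta/8$. Inequality (2) proves the lemma in this case.

**Step 5: The case of a small trace.** Suppose instead that $\operatorname{tr}M(A)<\theta n/2$ for every $A$. Fix $R>1$, and let $\operatorname{clip}$ truncate the eigenvalues of a symmetric matrix to $[1,R]$. By Brouwer's theorem, the map

$$
A\mapsto\operatorname{clip}\big(A+\theta I-M(A)\big)
$$

has a fixed point $A$ in the compact convex set $\{I\preceq A\preceq RI\}$.

Put $S=A+\theta I-M(A)$. Then $A=\operatorname{clip}(S)$ and $M(A)=\theta I+\operatorname{clip}(S)-S$, so an orthonormal eigenbasis of $S$ diagonalizes both matrices. On a basis vector where $M(A)$ has eigenvalue above $\theta$, the eigenvalue of $A$ is 1. Where it is below $\theta$, the eigenvalue of $A$ is $R$.

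Let $L_R$ be spanned by the basis vectors on which $M(A)$ has eigenvalue at least $\theta$. The trace bound gives $\dim L_R<n/2$. Since $A$ acts as $R$ on $L_R^\perp$,

$$
|Az|\ge R\operatorname{dist}(z,L_R)\quad\text{for every }z.\tag{5}
$$

By Step 3, there is a unit vector $v$ with $v^\top M(A)v>\theta$ and $Av=v$. By (4), the event $v^\top M_X(A)v>\theta/2$ has probability at least $\theta/(2n)$. On this event, some unit vector $z\in\mathcal C_X(r)$ satisfies

$$
\langle Az,v\rangle^2>\frac{\theta}{2n}|Az|^2 .
$$

Otherwise the reverse inequality would hold for every value of every $u_i$, giving $v^\top M_Xv\le\frac\theta{2n}\operatorname{tr}M_X\le\theta/2$. Now $\langle Az,v\rangle^2=\langle z,v\rangle^2\le1$, so (5) yields

$$
\operatorname{dist}(z,L_R)\le\sqrt{2n/\theta}\,/R .
$$

Let $R\to\infty$. Only finitely many cones occur, so along a subsequence the collection of cones $\mathcal C_x(r)$ containing such a unit vector is constant. Along a further subsequence, $L_R$ converges to a subspace $L$ of dimension less than $n/2$. By compactness, each cone in the collection contains a unit vector of $L$.

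Thus $P(\tau_L\le r)\ge\theta/(2n)$, and (2) gives $\mathbb E\tau_L\le r+\sigma\sqrt{2n/\theta}$. This proves Lemma 3 with $c=\min(1/n_0,\theta/8)$, and with it Theorem 1. ∎

### A.4 Proof of Theorem 2

**General upper bound.** Since $\tau_y$ is 1-Lipschitz, $\mathbb E\tau_y^2\le(\mathbb E\tau_y)^2+\sigma^2$. By separability, a finite $N$ can make $\mathbb E\rho(X,N)$ arbitrarily small. Lemma 1 and Theorem 1 therefore give, in any of our metric spaces,

$$
\inf\{\mathbb E\rho(X,T)^2:\ T\text{ finite-valued},\ \mathbb E[G\mid T]=0\}\le Ck\sigma^2 .\tag{6}
$$

In Euclidean space, $\ell(T)\le\mathbb E|X-T|^2$. Hence $\Lambda_m\le C(m-1)\sigma^2$.

**Lower bound for two environments.** Take $f_1=0$ and $f_2=\varphi$, where $\varphi$ is 1-Lipschitz with mean zero. If $\Phi$ is invariant, then $\mathbb E[\varphi(X)\mid\Phi]=0$. Since conditional expectation is the best predictor,

$$
\operatorname{Var}\varphi\le\mathbb E\big(\varphi(X)-\varphi(\mathbb E[X\mid\Phi])\big)^2\le\ell(\Phi).
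$$

Taking the supremum over $\varphi$ gives $\Lambda_2\ge\sigma^2$.

**A fine net.** Fix $\varepsilon>0$ and a closed cube $Q$ with $\mathbb E\operatorname{dist}(X,Q)^2\le\varepsilon^2$. Choose a finite set $N$ whose open $\varepsilon$-balls cover $Q$. For $z\in\mathbb R^d$, let $N(z)$ consist of the points of $N$ at distance less than $\varepsilon$ from the projection of $z$ onto $Q$. That projection is 1-Lipschitz, so

$$
|x-t|\le|x-z|+\beta(x)\quad\text{for }t\in N(z),\tag{7}
$$

where $\beta(x)=\operatorname{dist}(x,Q)+\varepsilon$ has $L^2(P)$ norm at most $2\varepsilon$.

**Upper bound for two environments.** Given $\lambda:N\to\mathbb R$, choose $t(z)\in N(z)$ and set $\bar\lambda(z)=\lambda(t(z))$. Let $y_1<\dots<y_J$ be the values of $\bar\lambda$. For $1\le i<J$, define

$$
\varphi_i(x)=\operatorname{dist}(x,\{\bar\lambda\le y_i\})-\operatorname{dist}(x,\{\bar\lambda>y_i\}).
$$

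These signed distances are 1-Lipschitz on $\mathbb R^d$ and nonincreasing in $i$. Put $\varphi_0=+\infty$ and $\varphi_J=-\infty$, and choose $i$ with $\mathbb E\varphi_{i-1}\ge0\ge\mathbb E\varphi_i$.

There is a 1-Lipschitz $\varphi$ with mean zero and $\varphi_i\le\varphi\le\varphi_{i-1}$. Take a convex combination if both bounds are finite, a translate of the finite one if only one is, and zero if neither is.

If $\bar\lambda(x)>y_i$, the distance from $x$ to $\{\bar\lambda\le y_i\}$ is $\varphi_i(x)\le|\varphi(x)|$. If $\bar\lambda(x)<y_i$, the distance to $\{\bar\lambda\ge y_i\}$ is $-\varphi_{i-1}(x)\le|\varphi(x)|$. In both cases, and also when $\bar\lambda(x)=y_i$, inequality (7) gives $\tau_{y_i}(x)\le|\varphi(x)|+\beta(x)$. Lemma 1 now yields $\Lambda_2\le(\sigma+2\varepsilon)^2$. Let $\varepsilon\to0$.

**Removing randomization.** All the representations constructed above are finite-valued. For atomless $P$, the theorem of Dvoretzky, Wald, and Wolfowitz (1951) replaces the functions $\pi_t$ by indicators of a measurable partition, preserving their integrals against any finite list of integrable functions. Apply it to $1$ and the coordinates of $X$ and $G$. This preserves both invariance and the feature loss. ∎

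### A.5 Proof of Theorem 3

**Part 1.** Let $k=\min(m-1,d)$, and take the first $k$ coordinates of $X$ as drifts. Invariance forces their conditional means to vanish, so the loss is at least $k$.

For the Gaussian upper bound, a constant representation has loss $d$, so assume $k=m-1<d$. We use Gromov's theorem in the following form; see also Klartag (2017a).

**Proposition 2 (Gromov 2003).** *Let $X\sim N(0,I_d)$ and $\xi\sim N(0,I_k)$, with $k\le d$. For every continuous $F:\mathbb R^d\to\mathbb R^k$, there is $y$ such that, for all $s>0$,*

$$
\Pr\big(\operatorname{dist}(X,F^{-1}(y))\le s\big)\ge\Pr(|\xi|\le s).
$$

Take the net from A.4. Given $\lambda:N\to\mathbb R^k$, a partition of unity provides a continuous $F$ with $F(z)\in\operatorname{conv}\lambda(N(z))$ for all $z$. For the point $y$ of Proposition 2, inequality (7) gives $\tau_y(x)\le\operatorname{dist}(x,F^{-1}(y))+\beta(x)$. Hence $\mathbb E\tau_y^2\le(\sqrt k+2\varepsilon)^2$, and Lemma 1 gives $\Lambda_m\le k$.

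**Part 2.** Smoothing a 1-Lipschitz function shows that $\sigma^2\le C_P$. Apply Theorem 2.

**Part 3.** Give $[-b,b]^d$ the $\ell_1$ metric. By the Efron–Stein inequality, its spread constant is at most $\sum_i\operatorname{Var}X_i=d$. Since $|x-t|^2\le2b|x-t|_1$, inequality (6) and Cauchy–Schwarz give $\Lambda_m\le Cb\sqrt{(m-1)d}$.

For the lower bound, let $k=\min(m-1,d)$. Choose $k$ disjoint blocks of coordinates, each of size $h$, the largest odd integer not exceeding $d/k$. Then $h\ge d/(3k)$. Take as drifts the signs of the block sums.

Let $\Phi$ be invariant, and let $X,X'$ be conditionally independent copies given $\Phi$. Fix a block $I$, with sums $S$ and $S'$. Given $\Phi$, each sum is positive with probability exactly $1/2$. The loss on this block is therefore

$$
\tfrac12\mathbb E|X_I-X'_I|^2=\mathbb E|X_I-X'_I|_1
\ge\mathbb E\big[(|S|+|S'|)\mathbf 1\{SS'<0\}\big]=\mathbb E|S| .
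$$

Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{h/3}$. Summing over the blocks yields $\ell(\Phi)\ge\sqrt{kd}/3$. ∎

### A.6 Proofs of the Corollaries

**Corollary 1.** The upper bounds follow by applying Theorems 2 and 3 to each cell; a singleton cell has loss zero. For the lower bound, take $f_e(x)=\langle W^e,x\rangle$, with the $W^e$ in affinely general position. Some cell has $s\ge\lceil m/K\rceil$ members. Its weight differences span a subspace of dimension $\min(s-1,d)$, and invariance forces $\mathbb E[X\mid\Phi]$ to be orthogonal to that subspace. ∎

**Corollary 2.** The invariance constraints involve only the differences of the $g_e$. We can therefore choose an invariant $\Phi$, independently of $h$, with $\kappa\ell(\Phi)\le\kappa\Lambda_s+\varepsilon$. Put $\hat X=\mathbb E[X\mid\Phi]$. The optimal head is at least as accurate as $h(\hat X)$, so

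$$
R^e(w_h\circ\Phi)-R^e(h)\le\mathbb E\big(h(X)-h(\hat X)\big)^2+2\,\mathbb E\big[g_e(X)\big(h(X)-h(\hat X)\big)\big].
$$

After averaging over $h$, the first term is at most $\kappa\ell(\Phi)$ and the second is zero.

For sharpness, let $h(x)=\langle W,x\rangle$ with $W\sim N(0,\kappa I)$. Take linear drifts that sum to zero and span a subspace of dimension $\min(s-1,d)$, with orthogonal projection $\Pi$. For any invariant $\Phi$, even one depending on $W$, the variable $\langle\Pi W,X\rangle$ is orthogonal to all functions of $\Phi$. The excess risk averaged over the cell is then $\mathbb E(h(X)-w(\Phi))^2\ge|\Pi W|^2$. This lower bound has mean $\kappa\min(s-1,d)=\kappa\Lambda_s$. ∎

**Corollary 3.** Let $p_{e,y}$ be the density, with respect to $P$, of the measure $P_e(X\in\cdot\,,Y=y)$. The $|\mathcal Y|(m-1)$ functions $p_{e,y}-p_{1,y}$ are integrable with mean zero. Take them as the coordinates of $G$. The condition $\mathbb E_P[G\mid\Phi]=0$ says exactly that $(\Phi,Y)$ has the same law in every environment. Theorems 2 and 3, with $k=|\mathcal Y|(m-1)$ constraints, give the two bounds. ∎
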